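\documentclass[11pt,reqno,oneside]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[a4paper, total={6in, 9.1in}]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Moving anchor extragradient methods via summation by parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Alcala, Chow and Sunkula proved that the extragradient methods EAG-V and FEG keep their $O(1/k^{2})$ rate on the squared gradient norm when the anchor is allowed to move. We give a short, self-contained proof of both theorems, with the same hypotheses and constants. No Lyapunov functional is constructed. Instead we multiply the iterates and the operator values by the iteration count and sum by parts. The whole motion of the anchor then appears as a weighted sum of terms $\langle u,u'-u\rangle$, each of which is at most $\|u'\|^{2}/4$. The same computation shows that the rate, with a different constant, holds for anchor steps $\gamma_k$ of either sign whenever $\sum_k|\gamma_k|/k<\infty$.
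\end{abstract}
\maketitle

\section{Introduction}

Consider the smooth minimax problem
\begin{equation}\label{problem}
\min_{x\in\mathbb{R}^{n}}\max_{y\in\mathbb{R}^{m}}L(x,y),
\end{equation}
and measure the quality of a point $z=(x,y)$ by $\|G(z)\|^{2}$, where $G=(\nabla_xL,-\nabla_yL)$. For convex-concave $L$, the extra anchored gradient method EAG-V of Yoon and Ryu \cite{YR} drives this quantity to zero at the optimal rate $O(1/k^{2})$. The fast extragradient method FEG of Lee and Kim \cite{LK} does the same for a class of nonconvex-nonconcave problems. Both methods pull each iterate toward a fixed anchor, the starting point.

Alcala, Chow and Sunkula \cite{ACS} let the anchor move according to $\bar z^{k+1}=\bar z^{k}+\gamma_{k+1}G(z^{k+1})$. Their main result is that the $O(1/k^2)$ rate survives, with explicit constants, both for EAG-V \cite[Theorem 4.2]{ACS} and for FEG \cite[Theorem 5.5]{ACS}.

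\subsection{Motivations and Contributions}
For each algorithm, the proof in \cite{ACS} introduces a three-term Lyapunov functional, expands its increment, and absorbs the change in the distance from the anchor to a solution. A quadratic form remains, and its nonnegativity is taken from the proof of \cite[Lemma 2]{YR} or of \cite[Lemma 7.1]{LK}. The functional is then bounded from below. This note replaces that argument with a direct one.

\begin{enumerate}
\item Lemma \ref{lem:main} handles monotonicity and the anchor for both algorithms at once. It consists of a product rule and one exchange of the order of summation. It uses neither the step sizes nor Lipschitz continuity, and the distance from the anchor to a solution is never estimated.
\item What remains for each algorithm is a few lines based on Lipschitz continuity (Lemmas \ref{lem:eag} and \ref{lem:feg}). This gives the two theorems of \cite{ACS} in full (Theorems \ref{thm:eag} and \ref{thm:feg}). Nothing is imported from the fixed anchor theory, whose rates come out as special cases.
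\item As a by-product, the $O(1/k^{2})$ rate needs neither the lower bound on the parameter $c_\infty$ nor the truncation of negative anchor steps imposed in \cite{ACS} (Theorems \ref{thm:eagsign} and \ref{thm:fegsign}). A tighter analysis of negative steps is one of the problems left open there. This part is not used in the proofs of the two main theorems.
\end{enumerate}

\section{Prior Work \& Preliminaries}

\subsection{Halpern iteration and anchoring}
Anchoring goes back to Halpern \cite{Hal}. Its sharp rate was found by Lieder \cite{Lie} and, in proximal form, by Kim \cite{Kim}, and Diakonikolas \cite{Dia} gave a potential function proof. These proofs add up inequalities between consecutive iterates with weights of order $k^{2}$, as do those of \cite{YR,LK,ACS}. The same weights occur in our identity \eqref{product}. For a fixed anchor, our proof is therefore a reorganization of the known inequalities, in variables where the weights need not be guessed. The rescaling is familiar from the anchored flow $\dot z=-G(z)+(z^{0}-z)/s$ of \cite{RYY,SPR}, which can be written $\frac{d}{ds}(sz)=z^{0}-sG(z)$.

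\subsection{Anchored extragradient methods}
EAG-V and FEG combine anchoring with Korpelevich's extragradient step \cite{Kor}. Later fixed anchor analyses include the potential function arguments of Cai, Oikonomou and Zheng \cite{COZ} and of Jiang and Yoon \cite{JY}, and the Tikhonov approach of Bo\c{t} and Chenchene \cite{BC} and of Chen \cite{Chen}. Treating the extragradient step by polarization, as we do, is standard; see for instance the proof of \cite[Lemma 2.1]{BC}.

The analysis of \cite{ACS} is carried over to stochastic oracles in \cite{ACS2}. The papers \cite{YZ,TN,SZZ} study different recursions, in which the anchor moves against the operator value. We do not treat those recursions. We have not found the estimate \eqref{main}, or its use to control a moving anchor, in earlier work.

\subsection{Preliminaries}
Throughout, $G$ is $R$-Lipschitz, $G(z^{*})=0$, and $D:=\|z^{0}-z^{*}\|$. The operator $G$ is \emph{$\rho$-comonotone} if
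\[
\langle G(z)-G(z'),z-z'\rangle\ge\rho\|G(z)-G(z')\|^{2}\qquad\text{for all }z,z',
\]
and \emph{monotone} if this holds with $\rho=0$. If $L$ in \eqref{problem} is convex-concave, then $G$ is monotone \cite{Roc} and vanishes at every saddle point. We write $\Delta w^{k}=w^{k+1}-w^{k}$ for any sequence, and we will use the identity
\begin{equation}\label{polar}
2\langle u'-u,v\rangle=\|u'\|^{2}-\|u\|^{2}+\|u-v\|^{2}-\|u'-v\|^{2}.
\end{equation}

Let $B_k=k+1$ for EAG-V and $B_k=k$ for FEG. In both methods the anchor is
\begin{equation}\label{anchor}
\bar z^{0}=z^{0},\qquad \bar z^{k+1}=\bar z^{k}+\gamma_{k+1}G(z^{k+1}).
\end{equation}
In \cite{ACS} one picks $c_0>0$ and $\delta_k>0$ with $\sum_k\log(1+\delta_k)<\infty$, and sets
\begin{equation}\label{rule}
c_{k+1}=\frac{c_k}{1+\delta_k},\qquad
\gamma_{k+1}=\frac{B_{k+1}}{c_{k+1}(1+1/\delta_k)},\qquad
c_\infty=\lim_{k\to\infty}c_k>0 .
\end{equation}
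Put $t_k:=\gamma_k/B_k$ for $k\ge1$. Then \eqref{rule} gives $t_{k+1}=1/c_{k+1}-1/c_k$, and so
\begin{equation}\label{mass}
t_k\ge0,\qquad \frac1{c_0}+\sum_{k\ge1}t_k\le\frac1{c_\infty}.
\end{equation}
This is the only property of \eqref{rule} that we use. It persists if the steps $\gamma_k$ are replaced by smaller nonnegative ones.

\section{The rescaled iteration}

Set $u^{k}:=B_kG(z^{k})$. Our goal is to bound $\|u^{k}\|$. Clearing denominators will put both algorithms in the form
\begin{equation}\label{form}
B_{k+1}z^{k+1}=B_kz^{k}+\bar z^{k}-p^{k},\qquad
\bar z^{k}=z^{0}+\sum_{j=1}^{k}t_ju^{j},
\end{equation}
for suitable vectors $p^{k}$. The second equation is just \eqref{anchor}.

\begin{lemma}\label{lem:main}
Let $G$ be $\rho$-comonotone. Assume that $B_k=k$, or that $B_k=k+1$ and $\rho=0$. If \eqref{form} holds with arbitrary vectors $p^{k}$ and real numbers $t_j$, then for all $N\ge0$,
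\begin{equation}\label{main}
\sum_{k=0}^{N-1}\Big(\langle\Delta u^{k},p^{k}\rangle+\rho\|\Delta u^{k}\|^{2}\Big)
\le S_N:=\langle u^{N},z^{0}-z^{*}\rangle+\sum_{j=1}^{N-1}t_j\langle u^{j},u^{N}-u^{j}\rangle .
\end{equation}
If \eqref{mass} also holds, then
\begin{equation}\label{Sbound}
S_N\le c_0D^{2}+\frac{\|u^{N}\|^{2}}{4c_\infty}.
\end{equation}
\end{lemma}

\begin{proof}
Put $g^{k}=G(z^{k})$ and $w^{k}=z^{k}-z^{*}-\rho g^{k}$. Comonotonicity says that $\langle\Delta g^{k},\Delta w^{k}\rangle\ge0$ and $\langle g^{k},w^{k}\rangle\ge0$. Since $B_{k+1}-B_k=1$, expanding both sides verifies the product rule
\begin{equation}\label{product}
\big\langle\Delta(B_kg^{k}),\Delta(B_kw^{k})\big\rangle
=B_kB_{k+1}\langle\Delta g^{k},\Delta w^{k}\rangle+\Delta\big(B_k\langle g^{k},w^{k}\rangle\big).
\end{equation}
Summed over $0\le k<N$, the right side is at least $-B_0\langle g^{0},w^{0}\rangle$. This equals $-\langle u^{0},z^{0}-z^{*}\rangle$, because $\rho B_0=0$. On the left, $B_kg^{k}=u^{k}$, and \eqref{form} gives $\Delta(B_kw^{k})=\bar z^{k}-z^{*}-p^{k}-\rho\Delta u^{k}$. Hence the left side of \eqref{main} is at most
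\[
\langle u^{0},z^{0}-z^{*}\rangle+\sum_{k=0}^{N-1}\Big\langle\Delta u^{k},\;z^{0}-z^{*}+\sum_{j=1}^{k}t_ju^{j}\Big\rangle .
\]
Exchange the sums and use $\sum_{k=j}^{N-1}\Delta u^{k}=u^{N}-u^{j}$. The result is $S_N$.

For \eqref{Sbound}, combine \eqref{mass} with the elementary bounds
\[
\langle u^{N},z^{0}-z^{*}\rangle\le c_0D^{2}+\frac{\|u^{N}\|^{2}}{4c_0},
\qquad
\langle u^{j},u^{N}-u^{j}\rangle\le\frac{\|u^{N}\|^{2}}{4}.\qedhere
\]
\end{proof}

\section{EAG-V with moving anchor}

In this section $G$ is monotone, $\rho=0$ and $B_k=k+1$. The algorithm consists of \eqref{anchor} and
\begin{align}
z^{k+1/2}&=z^{k}+\frac1{k+2}(\bar z^{k}-z^{k})-\alpha_kG(z^{k}),\label{eag1}\\
z^{k+1}&=z^{k}+\frac1{k+2}(\bar z^{k}-z^{k})-\alpha_kG(z^{k+1/2}),\label{eag2}\\
\alpha_{k+1}&=\alpha_k\Big(1-\frac{1}{(k+1)(k+3)}\,\frac{q_k^{2}}{1-q_k^{2}}\Big),\qquad q_k:=\alpha_kR.\label{eag3}
\end{align}
As in \cite{ACS}, we assume $0<\alpha_k<1/R$ for all $k$, so that $\alpha_k$ decreases to a limit $\alpha_\infty\ge0$. (Any $\alpha_0\in(0,\frac{3}{4R})$ qualifies: by induction, $\alpha_0-\alpha_k\le\frac97\alpha_0\sum_{j\ge0}\frac1{(j+1)(j+3)}=\frac{27}{28}\alpha_0$.)

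Multiplying \eqref{eag2} by $k+2$ gives \eqref{form} with
\[
p^{k}=a_kv^{k},\qquad v^{k}:=(k+1)G(z^{k+1/2}),\qquad a_k:=\frac{k+2}{k+1}\,\alpha_k .
\]
Since $(k+1)(k+3)=(k+2)^{2}-1$, the step size rule \eqref{eag3} reads
\begin{equation}\label{arule}
a_{k+1}=a_k\Big(1-\frac{1}{(k+2)^{2}(1-q_k^{2})}\Big).
\end{equation}

\begin{lemma}\label{lem:eag}
For all $k\ge0$ we have $2\langle\Delta u^{k},p^{k}\rangle\ge a_{k+1}\|u^{k+1}\|^{2}-a_k\|u^{k}\|^{2}$.
\end{lemma}

\begin{proof}
Subtracting \eqref{eag1} from \eqref{eag2} gives $(k+1)(z^{k+1}-z^{k+1/2})=\alpha_k(u^{k}-v^{k})$. Also $u^{k+1}-v^{k}=(k+1)\big(G(z^{k+1})-G(z^{k+1/2})\big)+u^{k+1}/(k+2)$. By Lipschitz continuity, and then Cauchy--Schwarz against the unit vector $(q_k,\sqrt{1-q_k^{2}})$,
\[
\|u^{k+1}-v^{k}\|^{2}\le\Big(q_k\|u^{k}-v^{k}\|+\frac{\|u^{k+1}\|}{k+2}\Big)^{2}
\le\|u^{k}-v^{k}\|^{2}+\frac{\|u^{k+1}\|^{2}}{(k+2)^{2}(1-q_k^{2})}.
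\]
Insert this in \eqref{polar} with $(u,u',v)=(u^{k},u^{k+1},v^{k})$, multiply by $a_k$, and use \eqref{arule}.
\end{proof}

\begin{theorem}[{\cite[Theorem 4.2]{ACS}}]\label{thm:eag}
Let $G$ be monotone and $R$-Lipschitz with $G(z^{*})=0$. Let the anchor steps satisfy \eqref{rule}, or just \eqref{mass}, and assume $c_\infty\alpha_\infty\ge1$. Then EAG-V with moving anchor satisfies
\begin{equation}\label{eagrate}
\|G(z^{k})\|^{2}\le\frac{4(\alpha_0R^{2}+c_0)\|z^{0}-z^{*}\|^{2}}{\alpha_\infty(k+1)(k+2)}\qquad\text{for all }k\ge0 .
\end{equation}
\end{theorem}

\begin{proof}
Sum Lemma \ref{lem:eag} over $k<N$ and apply \eqref{main}. Since $a_0=2\alpha_0$ and $\|u^{0}\|\le RD$,
\begin{equation}\label{eagkey}
\frac{a_N}{2}\|u^{N}\|^{2}\le\alpha_0R^{2}D^{2}+S_N .
\end{equation}
Now use \eqref{Sbound} and $1/c_\infty\le\alpha_\infty\le a_N$ to get $a_N\|u^{N}\|^{2}\le4(\alpha_0R^{2}+c_0)D^{2}$. The left side equals $\alpha_N(N+1)(N+2)\|G(z^{N})\|^{2}$, and $\alpha_N\ge\alpha_\infty$.
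\end{proof}

\begin{remark}
Display (4.23) of \cite{ACS} contains a stray factor $2V_0$ in the numerator and a stray $1/4$ in the denominator. The bound actually derived there, and restated by the same authors in \cite[Theorem 3.4]{ACS2}, is \eqref{eagrate}. Taking $\gamma_k=0$ and $c_0=c_\infty=1/\alpha_\infty$ in \eqref{mass} recovers the fixed anchor bound of \cite{YR}.
\end{remark}

\subsection{Convergence for $\gamma_k$ of either sign}
Inequality \eqref{eagkey} was obtained with no assumption on the anchor steps. We can therefore replace \eqref{Sbound} by a discrete Gr\"onwall argument.

\begin{lemma}\label{lem:sign}
Let $T:=\sum_{j\ge1}|t_j|<\infty$. Suppose that $a>0$ and $E\ge0$ satisfy $\frac a2\|u^{N}\|^{2}\le E+S_N$ for all $N\ge0$. Then, for all $N\ge0$,
\[
\|u^{N}\|\le Ke^{4T/a},\qquad K:=\sqrt{2E/a}+2D/a .
\]
\end{lemma}

\begin{proof}
Let $M_N=\max_{0\le i\le N}\|u^{i}\|$. The hypothesis, at an index $i$ attaining this maximum, gives
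\[
\frac a2M_N^{2}\le E+M_N\Big(D+2\sum_{j=1}^{N-1}|t_j|M_j\Big).
\]
For $P,Q\ge0$, the inequality $M^{2}\le P+QM$ implies $M\le\sqrt P+Q$. So $M_N\le K+\frac4a\sum_{j=1}^{N-1}|t_j|M_j$, and by induction $M_N\le K\prod_{j=1}^{N-1}(1+4|t_j|/a)\le Ke^{4T/a}$.
\end{proof}

\begin{theorem}\label{thm:eagsign}
Let $G$ be monotone and $R$-Lipschitz with $G(z^{*})=0$, and let $\alpha_\infty>0$. Let the $\gamma_k$ be any real numbers, possibly depending on the iterates, with $T=\sum_{k\ge1}|\gamma_k|/(k+1)<\infty$. Then EAG-V with moving anchor satisfies
\[
\|G(z^{k})\|\le\Big(R\sqrt{\frac{2\alpha_0}{\alpha_\infty}}+\frac2{\alpha_\infty}\Big)e^{4T/\alpha_\infty}\,\frac{\|z^{0}-z^{*}\|}{k+1}\qquad\text{for all }k\ge0 .
\]
\end{theorem}

\begin{proof}
By \eqref{eagkey}, Lemma \ref{lem:sign} applies with $a=\alpha_\infty$ and $E=\alpha_0R^{2}D^{2}$.
\end{proof}

The steps \eqref{rule}, with any signs and with or without truncation, have $T\le1/c_\infty-1/c_0$. So Theorem \ref{thm:eagsign} contains the rate in \cite[Lemma 4.3]{ACS}. It also covers the untruncated negative steps used in the experiments of that paper.

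\section{FEG with moving anchor for nonconvex-nonconcave problems}

Now let $G$ be $\rho$-comonotone with $\rho>-\frac1{2R}$, and let $B_k=k$. The algorithm of \cite[Theorem 5.5]{ACS} consists of \eqref{anchor} and
\begin{align}
z^{k+1/2}&=z^{k}+\frac1{k+1}(\bar z^{k}-z^{k})-\frac{k}{k+1}\Big(\frac1R+2\rho\Big)G(z^{k}),\label{feg1}\\
z^{k+1}&=z^{k}+\frac1{k+1}(\bar z^{k}-z^{k})-\frac1RG(z^{k+1/2})-\frac{k}{k+1}\,2\rho\,G(z^{k}).\label{feg2}
\end{align}
Multiplying \eqref{feg2} by $k+1$ gives \eqref{form} with $p^{k}=v^{k}/R+2\rho u^{k}$, where again $v^{k}=(k+1)G(z^{k+1/2})$. Put $a:=\frac1R+2\rho>0$.

\begin{lemma}\label{lem:feg}
For all $k\ge0$ we have $\langle\Delta u^{k},p^{k}\rangle+\rho\|\Delta u^{k}\|^{2}\ge\frac a2\big(\|u^{k+1}\|^{2}-\|u^{k}\|^{2}\big)$.
\end{lemma}

\begin{proof}
Subtracting \eqref{feg1} from \eqref{feg2} gives $(k+1)(z^{k+1}-z^{k+1/2})=(u^{k}-v^{k})/R$. Lipschitz continuity then gives $\|u^{k+1}-v^{k}\|\le\|u^{k}-v^{k}\|$, so $2\langle\Delta u^{k},v^{k}\rangle\ge\|u^{k+1}\|^{2}-\|u^{k}\|^{2}$ by \eqref{polar}. The terms containing $\rho$ add up to $\rho\langle\Delta u^{k},2u^{k}+\Delta u^{k}\rangle=\rho\big(\|u^{k+1}\|^{2}-\|u^{k}\|^{2}\big)$.
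\end{proof}

\begin{theorem}[{\cite[Theorem 5.5]{ACS}}]\label{thm:feg}
Let $G$ be $R$-Lipschitz and $\rho$-comonotone, with $\rho>-\frac1{2R}$ and $G(z^{*})=0$. Let the anchor steps satisfy \eqref{rule}, or just \eqref{mass}, and assume $c_\infty(\frac1R+2\rho)\ge1$. Then FEG with moving anchor satisfies
\[
\|G(z^{k})\|^{2}\le\frac{4c_0\|z^{0}-z^{*}\|^{2}}{k^{2}(\frac1R+2\rho)}\qquad\text{for all }k\ge1 .
\]
\end{theorem}

\begin{proof}
Sum Lemma \ref{lem:feg} over $k<N$ and apply \eqref{main}. Since $u^{0}=0$,
\begin{equation}\label{fegkey}
\frac a2\|u^{N}\|^{2}\le S_N .
\end{equation}
By \eqref{Sbound} and $1/c_\infty\le a$, this gives $a\|u^{N}\|^{2}\le4c_0D^{2}$. Finally, $u^{N}=NG(z^{N})$.
\end{proof}

Taking $\gamma_k=0$ and $c_0=c_\infty=1/a$ recovers \cite[Theorem 4.1]{LK}. The next result contains the rate for negative steps in \cite[Lemma 5.6]{ACS}.

\begin{theorem}\label{thm:fegsign}
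Let $G$ be as in Theorem \ref{thm:feg}, and let $a=\frac1R+2\rho$. Let the $\gamma_k$ be any real numbers, possibly depending on the iterates, with $T=\sum_{k\ge1}|\gamma_k|/k<\infty$. Then FEG with moving anchor satisfies
\[
\|G(z^{k})\|\le\frac{2e^{4T/a}\|z^{0}-z^{*}\|}{ak}\qquad\text{for all }k\ge1 .
\]
\end{theorem}

\begin{proof}
Inequality \eqref{fegkey} holds for all anchor steps, and the proof of Lemma \ref{lem:sign} does not depend on the algorithm. Apply that lemma with $E=0$.
\end{proof}

\section{Conclusion}

In the variables $B_k(z^{k}-z^{*})$ and $B_kG(z^{k})$, both moving anchor theorems follow from one summation by parts and one Lipschitz estimate per algorithm. The parameters of \cite{ACS} then have a direct meaning. The number $1/c_\infty-1/c_0$ is the total weight $\sum_k\gamma_k/B_k$ of the anchor steps. The lower bound on $c_\infty$ lets the anchor's contribution be absorbed into the left side of \eqref{eagkey} or \eqref{fegkey}, and it is not needed for the order of convergence. Our bounds concern the worst case, and they do not explain the speedups that \cite{ACS} observes on particular problems.

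\end{document}
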